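# From on-site energies to multifractal eigenvectors: a sharp count in the unitary Rosenzweig-Porter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many multifractal eigenvectors can be produced, by choosing the on-site energies, in the $N\times N$ Rosenzweig-Porter model with Gaussian unitary hopping of variance $\propto N^{-\gamma}$. For arbitrary on-site energies, the mean number of eigenvectors with prescribed fractal dimensions $D_q$, $q\ge0$, is at most $N^s$, where
$$s=1-\tfrac12D_{1/2}-D_{5/3}+\tfrac32D_\infty .$$
For every $\gamma>1$, and every set of dimensions compatible with normalisation and a bounded bandwidth, we construct an $N$-dependent density of independent on-site energies that attains this bound. Both statements hold up to arbitrarily small errors in the exponents. The upper bound rests on a sharp inequality for sums of inverse-square potentials, which we prove by a Wiener-Hopf factorisation.

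---

The generalised Rosenzweig-Porter (GRP) model [1,2] is the simplest random matrix with a delocalised non-ergodic phase. Facoetti, Vivo and Biroli [3] described this phase through the local resolvent, and noted that its main features are insensitive to the density $p_A$ of the on-site energies. They then obtained the size $N^{2-\gamma}$ of the eigenvectors from a one-scale ansatz: each state has comparable amplitudes on a set of sites close in energy, and much smaller ones elsewhere.

For regular on-site energies this picture is now rigorous in the bulk of the spectrum [4,5]. The intensities are a Lorentzian multiplied by exponential variables [6], and Ref. [7] establishes all their moments and their extreme values. Less is known without regularity. Ref. [8] proves a local law and an upper envelope for the eigenvectors of very general deformations. Extracting exponents from it requires solving the self-consistent equation case by case. Fractal and multifractal on-site energies were studied by the cavity method and numerically in Ref. [9], where the dimension changes but remains the same for all $q>1/2$. The authors of Ref. [10] suggested that inhomogeneous on-site energies may create a vanishing fraction of multifractal states, and asked whether they can create a whole phase.

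In this work we find exactly how far the one-scale picture can be violated when the hopping is Gaussian unitary. For each multifractal spectrum we compute the exponent of the largest mean number of eigenvectors that can share it. Every admissible spectrum occurs for a suitable $N$-dependent $p_A$. The exponent depends on only three of its dimensions, one of which is, unexpectedly, $D_{5/3}$.

## The model and its multifractal spectra

We consider
$$H=A+\frac{\mu}{N^{\gamma/2}}V, \tag{1}$$
where $\mu>0$, $A=\mathrm{diag}(a_1,\dots,a_N)$ is real, and $V$ belongs to the Gaussian unitary ensemble (GUE) with $\mathbb E|V_{ij}|^2=1$. If $A$ is random, it is independent of $V$.

For a unit vector $\psi$ and $q\geq0$ we set
$$p_j=|\psi_j|^2,\qquad I_q=\sum_jp_j^q=N^{-\tau_\psi(q)} .$$
A spectrum $\tau$ has dimensions $D_q=\tau(q)/(q-1)$ and $D_\infty=\lim_{q\to\infty}\tau(q)/q$ [11].

We call $\tau:[0,\infty)\to\mathbb R$ *admissible* if it is continuous and concave, $\tau(0)=-1$, $\tau(1)=0$, $\tau(q)/q$ is non-decreasing, and
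$$\tau(q)\le\gamma q-1. \tag{2}$$
All these conditions except (2) hold for any unit vector with non-zero entries. We show in the next section that (2) is forced, as $N\to\infty$, when $\gamma>1$ and $|a_j|\le1$.

Let $\|\tau\|=\sup_q|\tau(q)|/(1+q)$, and let $\mathcal N_\epsilon(\tau)$ be the number of eigenvectors $\psi^{(k)}$ of $H$ with $\|\tau_{\psi^{(k)}}-\tau\|\le\epsilon$. Define
$$s(\tau)=1-\tfrac12\,(D_{1/2}-D_\infty)-(D_{5/3}-D_\infty). \tag{3}$$
Note that $|s(\tau)-s(\tilde\tau)|\le7\|\tau-\tilde\tau\|$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge2$, all real diagonal $A$, and all $\mu>0$ and $\gamma$, the eigenvectors of (1) satisfy*
$$\mathbb E\sum_{k=1}^N\frac{\|\psi^{(k)}\|_1\,\|\psi^{(k)}\|_\infty^3}{\|\psi^{(k)}\|_{10/3}^5}\le CN(\ln N)^C. \tag{4}$$
*Consequently $\mathbb E\,\mathcal N_\epsilon(\tau)\le CN^{s(\tau)+7\epsilon}(\ln N)^C$.*

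The second claim follows from the first because the summand in (4) equals $N^{1-s(\tau_\psi)}$.

**Theorem 2.** *Fix $\gamma>1$, $\mu>0$, an admissible $\tau$ and $\epsilon>0$. For all large $N$ there is a probability density $p_A$ on $[-1,1]$, depending on $N$, such that for independent $a_j\sim p_A$,*
$$\mathbb E\,\mathcal N_\epsilon(\tau)\ge N^{s(\tau)-\epsilon}.$$

Three cases illustrate the formula.

- Both brackets in (3) are non-negative, so $s=1$ exactly when $D_q$ is a constant $D$ for $q\geq1/2$. Any other spectrum is carried by a vanishing fraction of the states, in line with the suggestion of Ref. [10]. Condition (2) at $q=1/2$ reads $D\ge2-\gamma$, so the value found in Refs. [2,3] is the smallest admissible one.
- Since $D_{1/2}\le1$, $D_{5/3}\le1$ and $D_\infty\ge\frac25D_{5/3}$, we always have $s\ge1/10$. Equality holds for $\tau(q)=\min(q-1,2q/5)$.
- Take the parabolic spectrum $D_q=1-gq$, with $\tau$ continued linearly beyond $q=g^{-1/2}$. For $0<g\le\min(\gamma-1,9/25)$ it has $s=1-3\sqrt g+\frac{41}{12}g$.

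From now on energies are measured in units of $\mu N^{-\gamma/2}$, so that $H=A+V$. We put $L=\lceil\ln^2N\rceil$. The notations $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C(\ln N)^Cy$.

## Eigenvectors and the self-energy curve

We first remove the matrix from the problem. Given weights $m_j>0$, define for $\omega=u+\mathrm i\Gamma$ with $\Gamma>0$
$$p_j(\omega)=\frac{m_j}{|a_j-\omega|^2},\qquad X(\omega)=\sum_jp_j(\omega).$$
On the curve $\mathcal C=\{X=1\}$ we consider the measure
$$\mathrm d\nu=\pi^{-1}\Gamma^2\,|\nabla X|\,|\mathrm d\omega|. \tag{5}$$
For $m_j=1$ this is Biane's curve for free convolution with a semicircle [12]. In the language of Ref. [3], $\omega$ is the energy shifted by the self-energy, and $\Gamma$ plays the role of the cross-over scale $\eta_c$.

**Lemma 1.** *Let the $m_j$ be independent exponential variables of mean one. For every fixed $A$ and measurable $\Phi\geq0$,*
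$$\mathbb E\sum_k\Phi\big(|\psi^{(k)}_1|^2,\dots,|\psi^{(k)}_N|^2\big)=\mathbb E\int_{\mathcal C}\Phi(p(\omega))\,\mathrm d\nu(\omega). \tag{6}$$

*Proof.* We integrate over the energy a finite-$N$ formula of Ref. [7] (Propositions 3.1 and 3.2), whose derivation uses no regularity of $A$. Put
$$\bar a=\sum_jp_ja_j,\qquad v=\sum_jp_j(a_j-\bar a)^2,\qquad \chi(x)=\prod_j(a_j-x)\sum_j\frac{p_j}{a_j-x}.$$
The formula states that the mean density of eigenpairs $(E,p)$, on the product of $\mathbb R$ and the simplex, is proportional to
$$e^{-v-(E-\bar a)^2/2}\;\mathbb E\det\chi(E-\mathrm iY),$$
where $Y$ is a $2\times2$ GUE matrix.

The eigenvalues of $Y$ are $y\pm\Gamma$, with $y\sim\mathcal N(0,1/2)$ and an independent $\Gamma>0$ of density $\propto\Gamma^2e^{-\Gamma^2}$. If $E\sim\mathcal N(\bar a,1)$, then $E-\mathrm iy$ has the same moments as a real variable $u\sim\mathcal N(\bar a,1/2)$. Since $\chi$ is a polynomial, the density of $p$ is proportional to
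$$\int\Gamma^2|\chi(\omega)|^2e^{-v-|\omega-\bar a|^2}\mathrm d^2\omega=\int\Gamma^2\Big|\sum_j\frac{p_j}{a_j-\omega}\Big|^2\prod_j|a_j-\omega|^2e^{-p_j|a_j-\omega|^2}\,\mathrm d^2\omega .$$

Substitute $m_j=p_j|a_j-\omega|^2$ and use $|\nabla X|=2|\sum_jp_j/(a_j-\omega)|$. The measure becomes a multiple of
$$\Gamma^2|\nabla X|^2\,\delta(X-1)\,\mathrm d^2\omega\prod_je^{-m_j}\mathrm dm_j .$$
As $\partial_\Gamma X<0$, the coarea formula gives (6) up to a constant.

To fix the constant, regard $\Gamma$ as the distance from an axis in $\mathbb R^4$. Then $X$ is the Newtonian potential of the charges $m_j$, and its level surface is almost surely regular. Gauss' theorem gives $\nu(\mathcal C)=\sum_jm_j$, which has mean $N$. Taking $\Phi=1$ shows that the constant is one. ∎

We need a second form of (5). The analytic function $z(\omega)=\omega-\sum_jm_j/(a_j-\omega)$ has $\operatorname{Im}z=\Gamma(1-X)$. It is therefore real on $\mathcal C$, where $|z'|=\Gamma|\nabla X|$. Moreover,
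$$\frac{z(\omega)-z(\omega')}{\omega-\omega'}=1-\sum_j\frac{m_j}{(a_j-\omega)(a_j-\omega')}. \tag{7}$$
For $\omega,\omega'\in\mathcal C$ the real part of (7) is $\frac12\sum_jm_j|(a_j-\omega)^{-1}-(a_j-\bar\omega')^{-1}|^2>0$. Hence $z$ is injective on $\mathcal C$, as in Ref. [12], and for $\mathcal B\subset\mathcal C$,
$$\nu(\mathcal B)=\frac1\pi\int_{\mathcal B}\Gamma\,|\mathrm dz|\le\sup_{\mathcal B}\Gamma\cdot\operatorname{diam}z(\mathcal B). \tag{8}$$

Order the sites by energy. We call the weights *regular* if $m_j\le L$ for all $j$, and any $L$ consecutive sites include one with $m_j\ge1$. This fails with probability at most $Ne^{-L}+N(1-1/e)^L$, which is smaller than any power of $N$. By Cauchy-Schwarz, irregular weights contribute negligibly to (6) whenever $\Phi$ is bounded by a power of $N$.

This explains condition (2). Suppose that $\gamma>1$ and that the original energies lie in $[-1,1]$. For regular weights, every $\omega\in\mathcal C$ is within $\sqrt{LN}$ of some site, and hence within $O(N^{\gamma/2})$ of all of them. At least $\lfloor N/L\rfloor$ intensities then exceed $cN^{-\gamma}$, which gives (2) up to an error $o(1+q)$.

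## An inequality for inverse-square potentials

A state can have little weight on its nearest sites only if the distant sites almost solve $X=1$ by themselves. We must therefore bound the set on which a sum of inverse squares is close to one, uniformly in the number of poles.

**Lemma 2.** *Let $S(x)=\sum_jm_j(x-a_j)^{-2}$ be a finite sum with $m_j>0$ and real $a_j$. Suppose that $1$ is not a critical value of $S$ on $\mathbb R$. Then*
$$\int_{\{S<1\}}\Big(\frac1{\sqrt{1-S(x)}}-1\Big)\mathrm dx\le\big|\{S\ge1\}\big|. \tag{9}$$

A single pole gives equality. Mechanically, (9) says that the total delay of a particle in the allowed regions of the potential $S$ is at most its free flight time across the forbidden ones.

*Proof.* We may assume that the $a_j$ are distinct. Let $F=1-S$, viewed as a rational function of $\omega\in\mathbb C$. The set $\{S\ge1\}\subset\mathbb R$, poles included, is a finite union of disjoint intervals $B=[e,e']$. Their endpoints are simple zeros of $F$.

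*Factorisation.* If $x$ is real and $S(x)<1$, then $|S|\le S(x)<1$ on the vertical line through $x$, so $\operatorname{Re}F>0$ there. Thus every zero of $F$ has its real part in some $B$. By the argument principle, the vertical strip over $B$ contains as many zeros as poles, counted with multiplicity. In particular, $B$ contains some $a_j$.

Let $F_B$ be the real rational function with exactly these zeros and poles and with $F_B(\infty)=1$. Then $F=\prod_BF_B$.

*Monotonicity of the outer factors.* Fix $B$ and write $F=F_-F_BF_+$, where $F_-$ and $F_+$ collect the intervals to its left and to its right. Take $x<e$ in the allowed interval adjacent to $B$. For imaginary $\lambda$,
$$S(x+\lambda)=\hat P(\lambda):=\int e^{-\lambda t}P(\mathrm dt),\qquad P(\mathrm dt)=|t|\sum_{j:\,(x-a_j)t>0}m_je^{-(x-a_j)t}\,\mathrm dt .$$
Here $P$ is a positive measure of mass $S(x)<1$, that is, the step distribution of a killed random walk.

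The Wiener-Hopf factorisation [13] states that $1-\hat P=(1-\hat P_\uparrow)(1-\hat P_\downarrow)$. The ladder-height measures $P_\uparrow$ and $P_\downarrow$ are positive, have mass less than one, and are carried by $(0,\infty)$ and $(-\infty,0]$ respectively. On the imaginary axis, therefore,
$$\frac{F_-(x+\lambda)}{1-\hat P_\uparrow(\lambda)}=\frac{1-\hat P_\downarrow(\lambda)}{(F_BF_+)(x+\lambda)} .$$
The left side is bounded and analytic for $\operatorname{Re}\lambda>0$, and the right side for $\operatorname{Re}\lambda<0$. Both are continuous up to the axis. By Liouville's theorem they are constant, and $\lambda\to+\infty$ shows that the constant is one.

It follows that $F_-$ is positive, non-decreasing and concave on $[x,\infty)$. Hence $0\le F_-'/F_-\le1/(a-e)$ at every $a\in(e,e')$. By reflection, $F_+>0$ and $0\le-F_+'/F_+\le1/(e'-a)$ there. The positive function
$$W(a)=\frac1{F_-(a)F_+(a)(a-e)(e'-a)}$$
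thus satisfies
$$-\frac2{a-e}<\frac{W'(a)}{W(a)}<\frac2{e'-a},\qquad a\in(e,e'). \tag{10}$$

*Comparison with a single pole.* Let
$$Q(\omega)=\frac{F_B(\omega)}{(\omega-e)(\omega-e')}=-F(\omega)W(\omega).$$
Its only poles are the $a_j\in B$. For $\varphi$ analytic near $a_j$, the residue of $Q\varphi$ there is $m_j(W\varphi)'(a_j)$. Define the real number $c$ by $(\omega-c)^2Q=1+O(\omega^{-2})$ at infinity.

Summing residues with $\varphi=(\omega-e)^2$ gives
$$2(c-e)=\sum_{a_j\in B}m_j\big[(a-e)^2W\big]'(a_j),$$
which is positive by (10). In the same way $c<e'$.

Now let $x$ be any real point outside $B$, and take $\varphi=(\omega-c)^3/[(x-c)(x-\omega)]$. Then $Q\varphi$ has residue $-(x-c)^2Q(x)$ at $x$, and its coefficient of $1/\omega$ at infinity is $-1$. Therefore
$$(x-c)^2Q(x)=1+\frac1{|x-c|}\sum_{a_j\in B}m_j\,\phi'(a_j),\qquad\phi(a)=\frac{W(a)(a-c)^3}{|x-a|}.$$
For $a>c$ we have $\phi>0$, and (10) gives $\phi'/\phi>3/(a-c)-3/(a-e)>0$. For $a<c$ we have $\phi<0$ and $\phi'/\phi<-3/(c-a)+3/(e'-a)<0$. So $\phi'\ge0$ on $(e,e')$, and
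$$F_B(x)\ge\frac{(x-e)(x-e')}{(x-c)^2},\qquad x\in\mathbb R\setminus B. \tag{11}$$

*Integration.* Consider
$$\Theta(\omega)=\prod_B\frac{\omega-c_B}{\sqrt{(\omega-e_B)(\omega-e_B')}},$$
with cuts on the intervals $B$ and $\Theta(\infty)=1$. By (11), $\Theta\geq F^{-1/2}$ on $\{S<1\}$. On the cuts $\Theta$ is purely imaginary. At infinity $\Theta=1+\kappa/\omega+O(\omega^{-2})$ with $\kappa$ real.

Cauchy's theorem in the upper half-plane gives $\operatorname{Re}\int_{-t}^t(\Theta-1)\,\mathrm dx\to0$ as $t\to\infty$. The cuts contribute $-|\{S\ge1\}|$ to this real part, and (9) follows. ∎

## Upper bound on the number of multifractal states

We now prove Theorem 1. The summand in (4) is $I_{1/2}(p_{\max}/I_{5/3})^{3/2}\le N^{3/2}$. We may therefore take $N$ large, apply Lemma 1, and fix regular weights.

For $r,T,M$ powers of two, let $\mathcal G$ be the set of $\omega\in\mathcal C$ at which
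$$r/2<\sqrt{L/p_{\max}}\le r,\qquad T/2<I_{5/3}\le T,\qquad M\le I_{1/2}<2M .$$
Only $O(\ln^3N)$ of these sets are non-empty. It suffices to show that each of them obeys
$$\nu(\mathcal G)\lesssim\frac NM\,r^3\,T^{3/2}. \tag{12}$$

On $\mathcal G$ we have $\Gamma\le r$, because $p_{\max}\le L/\Gamma^2$. Put $R=\max(r,T^{-3/4})$. The inequalities $p_{\max}^{5/3}\le I_{5/3}\le p_{\max}^{2/3}$ and Hölder's inequality $I_{1/2}^4I_{5/3}^3\ge1$ give
$$Tr^{10/3}\ge1,\qquad R\lesssim M .$$
We also have $r\geq1$, $T\ge N^{-2/3}$ and $1\le M\le\sqrt N$.

*A local expansion.* Let $\omega=u+\mathrm i\Gamma\in\mathcal G$ and $\ell\ge r$, and write $w(\ell)=T\ell^{4/3}$. Suppose that $n$ sites have $|a_j-u|\le\ell$. By regularity, at least $\lfloor n/L\rfloor$ of them have $p_j\ge1/(2\ell^2)$. Using $I_1=1$ and $I_{5/3}\le T$, and then Hölder's inequality, we find
$$n\lesssim\min(\ell^2,T\ell^{10/3}),\qquad\sum_{|a_j-u|\le\ell}p_j(\omega)\le n^{2/5}T^{3/5}\lesssim w(\ell). \tag{13}$$
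The bound on $n$ also holds for the total weight of these sites.

Define the slope
$$\beta(\omega)=\sum_{|a_j-u|>r}\frac{m_j}{(a_j-u)^3}.$$
Summing (13) over dyadic shells gives three estimates:

- $|\beta|\lesssim TR^{1/3}+R^{-1}\lesssim TR^{1/3}$;
- the sites with $|a_j-u|\le\ell$ contribute $\tilde O(T\ell^{1/3})$ to $\beta$;
- $\sum_{|a_j-u|>\ell}m_j(a_j-u)^{-4}\lesssim T\ell^{-2/3}$.

Consequently, for complex $\zeta,\zeta'$ within $3\ell$ of $u$,
$$\sum_{|a_j-u|>6\ell}\frac{m_j}{(a_j-\zeta)(a_j-\zeta')}=1+(\zeta+\zeta'-2u)\,\beta(\omega)+\tilde O(w(\ell)). \tag{14}$$
Indeed, Taylor expansion about $\zeta=\zeta'=u$ gives (14) with some constant term. The choice $(\zeta,\zeta')=(\omega,\bar\omega)$, together with (13), identifies that term as $1+\tilde O(w(\ell))$.

*Steep points are isolated.* Choose a maximal family $\omega_i\in\mathcal G$ whose real parts $u_i$ are at least $r$ apart. Set $\delta_i=\min(R,\min_{k\ne i}|u_k-u_i|)$. We claim that
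$$|\beta(\omega_i)|\lesssim T\delta_i^{1/3}. \tag{15}$$
For $\delta_i=R$ this is already known. Otherwise let $\omega_k$ be the nearest neighbour, and apply (14) at $\omega_i$ with $\ell=\delta_i$ and $(\zeta,\zeta')=(\omega_k,\bar\omega_k)$. By (13) at $\omega_k$, the left side is $1+\tilde O(w(\ell))$. Hence $\ell|\beta(\omega_i)|\lesssim w(\ell)$, which is (15).

Every $\omega\in\mathcal G$ has $|u-u_i|<r$ for some $i$. In (7), with $\omega'=\omega_i$, we treat the distant sites by (14) with $\ell=r$, and the others by Cauchy-Schwarz and (13). This gives
$$|z(\omega)-z(\omega_i)|\lesssim r\big(r|\beta(\omega_i)|+w(r)\big)\lesssim r^2T\delta_i^{1/3}.$$
By (8),
$$\nu(\mathcal G)\lesssim r^3T\sum_i\delta_i^{1/3}. \tag{16}$$

Fix a power of two $\ell\in[r,R]$. Let $\mathcal U=\{u_i:\ell\le\delta_i<2\ell\}$, and let $U$ be the union of the disjoint open intervals of length $\ell$ centred on $\mathcal U$. We shall prove that
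$$|U|\lesssim\sqrt{w(\ell)}\;N/M. \tag{17}$$
The points of $\mathcal U$ then contribute $O(|U|\ell^{-2/3})\lesssim\sqrt T\,N/M$ to the sum in (16). Summing over the $O(\ln N)$ values of $\ell$ gives (12).

*A covering.* Let $\mathcal Y=\{y_1,\dots,y_K\}$ be a maximal $M$-separated subset of $\operatorname{Re}\mathcal G$, and put $Z_k=\sum_j(|a_j-y_k|+M)^{-1}$. At most $2MZ_k$ sites lie within $M$ of $y_k$. We bound their contribution to $I_{1/2}$ by Cauchy-Schwarz, and use $\sqrt{p_j}\le\sqrt L/|a_j-y_k|$ for the rest:
$$M\le I_{1/2}\le\sqrt{2MZ_k}+2\sqrt L\,Z_k .$$
Thus $Z_k\gtrsim M$. On the other hand, separation gives $\sum_kZ_k\le CN\ln(K+1)/M$. It follows that $K\lesssim N/M^2$.

The set $U$ lies within $\rho=M+\ell\lesssim M$ of $\mathcal Y$. In particular,
$$|U|\le2K\rho\lesssim N/M. \tag{18}$$

*The remaining factor $\sqrt{w(\ell)}$.* We modify the measure $\sum_jm_j\delta_{a_j}$ in three steps, keeping track of its inverse-square potential on $U$.

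First, delete all atoms within $6\ell$ of $\mathcal U$. Let $|x-u_i|<\ell/2$ with $u_i\in\mathcal U$. By (14) and (15), the atoms farther than $6\ell$ from $u_i$ produce a potential $1+\tilde O(w(\ell))$ at $x$. Among them, those deleted on account of another $u_k\in\mathcal U$ have weight $\lesssim\ell^2w(\ell)$ and lie at least $|u_k-u_i|/3$ from $x$. Since $\mathcal U$ is $\ell$-separated, their total contribution is $\tilde O(w(\ell))$.

Second, delete the atoms farther than $N^2$ from $\mathcal Y$. This changes the potential on $U$ by $O(LN^{-3})$, which is much less than $w(\ell)\ge N^{-2/3}$.

Third, divide the region $4\rho\le\operatorname{dist}(a,\mathcal Y)\le N^2$ geometrically into $O(K\ln N)$ intervals $J$ with $|J|\le\operatorname{dist}(J,U)$. By Carathéodory's theorem, the measure on each $J$ can be replaced by at most $L$ positive atoms in $J$ with the same moments of orders $0,\dots,L-1$. For $x\in U$, the expansion of $(a-x)^{-2}$ about the midpoint of $J$ has ratio at most $1/3$. The total change of the potential on $U$ is thus $O(NL^23^{-L})$, which is again negligible.

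The resulting potential $\tilde S$ satisfies $|\tilde S-1|<\xi$ on $U$, for some $\xi\lesssim w(\ell)$. We may choose $\xi$ so that $1+\xi$ is not a critical value.

The new measure has total weight at most $LN$. It splits into $\tilde O(K)$ pieces: $K$ of them lie in intervals of length $8\rho$, and the others are single atoms. For a piece of weight $m$, enlarge its interval, or its point, by $\sqrt m$ on each side. Outside the enlarged interval the potential of the piece has integral at most $2\sqrt m$. By Markov's inequality and Cauchy-Schwarz,
$$|\{\tilde S\ge1\}|\le8K\rho+4\sum_{\text{pieces}}\sqrt m\lesssim KM+\sqrt{KN}\lesssim N/M .$$

If $\xi\ge1/8$, then (17) follows from (18). Otherwise we apply Lemma 2 to $S=\tilde S/(1+\xi)$. On $U$ we have $0<1-S<2\xi$, so
$$|U|\big((2\xi)^{-1/2}-1\big)\le|\{\tilde S\ge1\}|\lesssim N/M .$$
This proves (17), and with it Theorem 1. ∎

## Hierarchical on-site energies

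We turn to Theorem 2. The idea is to place two clusters of sites so that their potential has a minimum just below one. The bottom of this well is filled with many smaller wells, and so on. At a certain level we stop branching and tilt the potential, so that the curve $\mathcal C$ carries as many states as possible. In this section constants may depend on $\tau,\epsilon,\gamma$ and $\mu$.

*Reduction to finitely many scales.* Replace $\tau$ by a convex combination that gives a small weight to $-\log_2(\vartheta^q+(1-\vartheta)^q)$, with $\vartheta\neq1/2$ close to $1/2$. The result is admissible and strictly concave, and has $\tau'(0)<\gamma$.

Next, replace it by the minimum of its right tangents at a fine finite grid that extends to large $q$ and contains $0,\frac12,1,\frac53$. Both changes can be made arbitrarily small in $\|\cdot\|$. It is therefore enough to produce, on average, $N^{s(\tau)-o(1)}$ states with $\|\tau_\psi-\tau\|=o(1)$ when
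$$\tau(q)=\min_{0\le i\le d}(q\alpha_i-f_i),\qquad0<\alpha_0<\dots<\alpha_d<\gamma,\quad0<f_0<\dots<f_d=1 .$$

Set
$$r_i=N^{\alpha_i/2},\qquad n_i=N^{f_i},\qquad w_i=n_i/r_i^2,\qquad\bar w_i=\max_{j\le i}w_j .$$
For $q=\frac53,1,\frac12$, the sequence $n_ir_i^{-2q}$ reaches its maximum $N^{-\tau(q)}$ at indices $0<i_*<i_1<i_{1/2}<d$, respectively. It gains a positive power of $N$ at each step before the maximum, and loses one at each step after it. In particular $w_{i_1}=1$. Abbreviating the index $i_*$ by $*$, we put
$$T=n_*r_*^{-10/3},\qquad M=n_{i_{1/2}}/r_{i_{1/2}},\qquad\beta_*=w_*/r_*=Tr_*^{1/3}.$$
With this notation, $N^{s(\tau)}=(N/M)\,r_0^3\,T^{3/2}$.

*The tree.* Let $\Lambda=\ln N$. There is one centre of level $d$, at the origin. For $i_*\le i<d$, each centre $y$ of level $i+1$ has children $y+kh_i$, $0\le k<b_i=\lfloor\ell_i/h_i\rfloor$, where
$$\ell_i=\frac{r_{i+1}}\Lambda\sqrt{\frac{\bar w_i}{\bar w_{i+1}}},\qquad h_i=\Lambda\max\Big(r_i,\frac{r_{i+1}n_i}{n_{i+1}}\Big).$$
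The centres of level $i_*$ are called *tips*. From there down to level $0$, each centre has a single child, at the same position.

Up to a factor of order $\Lambda^{-2}$, the branching number $b_i$ equals

- $n_{i+1}/n_i$ for $i\ge i_{1/2}$;
- $r_{i+1}/r_i$ for $i_1\le i<i_{1/2}$;
- $(r_{i+1}/r_i)\sqrt{w_i/w_{i+1}}\ge(r_{i+1}/r_i)^{1/3}$ for $i_*\le i<i_1$.

All of these diverge. Their product telescopes:
$$\#\text{tips}=N^{o(1)}\,\frac NM\,\frac{\sqrt{w_*}}{r_*}. \tag{19}$$

Each centre $x$ of level $i$ carries two atoms, at $x\pm r_i$, of masses $n_it_x^\pm$ with $t_x^\pm\in[\frac15,1]$. Let $\bar X(\omega)$ be the sum of $\text{mass}/|\text{position}-\omega|^2$ over all atoms, and $\bar X_{\ge i}$ the part due to levels $i$ and above.

For large $N$ the definitions imply the following facts.

1. Distinct centres of level $i$ are at least $\Lambda r_i$ apart.
2. The descendants of a centre of level $i$, and their atoms, lie within $o(r_i)$ of it. Their total mass is $o(n_i)$, since $b_jn_j\le n_{j+1}/\Lambda^2$.
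3. Consider a point within $2r_i$ of a centre $x$ of level $i$, and at least $r_i/2$ from $x\pm r_i$. There, level $i$ contributes $O(w_ir_i^{-k})$ to the derivatives of $\bar X$ of order $k=0,1,2$. The centres other than $x$ contribute only $O(\Lambda^{-2}w_ir_i^{-k})$.

*Tuning the masses.* At level $d$ take $t^\pm=\theta/2$, with $\theta\in[\frac12,1]$ to be fixed later. For $i_1<i<d$ and for $i<i_*$ take $t^\pm=\frac12$. The remaining levels are determined in decreasing order by the conditions
$$\bar X_{\ge i}(x)=1-w_{i-1},\qquad\partial_u\bar X_{\ge i}(x)=0 \tag{20}$$
at every centre $x$ of level $i$ with $i_*<i\le i_1$, and
$$\bar X(x+\mathrm ir_0)=1,\qquad\partial_u\bar X(x+\mathrm ir_0)=\beta_* \tag{21}$$
at every tip $x$.

To see that this is possible, suppose that the levels above $i$ have been fixed. We claim that, uniformly over the centres $x$ of level $i$,
$$1-\bar X_{\ge i+1}(x)=(1+o(1))\,w_i,\qquad\partial_u\bar X_{\ge i+1}(x)=o(w_i/r_i). \tag{22}$$
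For $i=i_1$ this follows from fact 3, because $w_i=1$ and $w_j=o(1)$ for $j>i$.

For $i_*\le i<i_1$ we expand about the parent of $x$, where (20) holds. The second derivatives are $O(w_{i+1}/r_{i+1}^2)=O(\Lambda^{-2}w_i/\ell_i^2)$, since $w_j/r_j^2$ decreases for $j\geq i_*$. The distance to the parent is at most $\ell_i$, and $\ell_i\ge r_i$. This gives (22).

The conditions (20) now form a linear system for the $t_x^\pm$ of level $i$. Divide the two equations at each centre by $w_i$ and $w_i/r_i$. By fact 3, the matrix is then block diagonal with blocks $\left(\begin{smallmatrix}1&1\\2&-2\end{smallmatrix}\right)$, up to a perturbation of $\ell^\infty$ operator norm $o(1)$. By (22) and $w_{i-1}=o(w_i)$, each right-hand side is $(1,0)+o(1)$. There is thus a unique solution, and it has $t_x^\pm=\frac12+o(1)$.

The same argument applies to (21). The shift by $\mathrm ir_0$ has a negligible effect on levels $i\ge i_*$, as $r_0=o(r_*)$. A level $i<i_*$ contributes $O(w_i)=o(w_*)$ to the value and $O(w_i/r_i)=O(Tr_i^{1/3})=o(\beta_*)$ to the slope. The right-hand side is now $(1,1)+o(1)$, so $(t_x^+,t_x^-)=(\frac34,\frac14)+o(1)$. These estimates also show that, for every tip $x$,
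$$\partial_u\bar X=(1+o(1))\,\beta_*\quad\text{on the disc}\quad\Delta_x=\{|\omega-x-\mathrm ir_0|\le r_0/2\}. \tag{23}$$

The total mass depends continuously on $\theta$. It equals $\theta N+o(N)$ and exceeds $N$ at $\theta=1$. We choose $\theta$ so that it is exactly $N$.

*Sampling.* Draw the $a_j$ independently from the atoms, with probabilities $\text{mass}/N$. In the original units their modulus is at most $\mu N^{-\gamma/2}r_d=o(1)$. The law of $H$ is continuous in $A$ in total variation. The atoms can therefore be smeared into a density $p_A$ on $[-1,1]$ with an arbitrarily small effect on $\mathbb E\,\mathcal N_\epsilon$, and we continue with the atomic law.

Draw also the weights $m_j$ of Lemma 1. By Bernstein's inequality and a union bound, the following hold with probability $1-o(1)$:

- $m_j\le L$ for all $j$;
- for every atom of level $i$, both the number of its sites and their total weight equal its mass up to $O(L\sqrt{n_i})$;
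- at least a quarter of the sites of every atom have $m_j\ge1$.

We work on this event. Since $n_i\le Tr_i^{10/3}$ and $Tr_0^{10/3}\ge1$,
$$\frac{\sqrt{n_i}}{r_i^2}\le T^{1/2}r_0^{-1/3}\le Tr_0^{4/3}=\Big(\frac{r_0}{r_*}\Big)^{1/3}\beta_*r_0 .$$
Summing over the atoms as in fact 3, we get $X-\bar X=o(\beta_*r_0)$ and $\nabla(X-\bar X)=o(\beta_*)$ on all the discs $\Delta_x$.

By (21) and (23), $\mathcal C$ passes within $o(r_0)$ of the centre of each disc, and $\partial_uX\ge\beta_*/2$ throughout the disc. The curve is thus a graph over $\Gamma$ that continues to the boundary, and its length inside is at least $r_0/3$. As $\Gamma\ge r_0/2$ there, (5) gives $\nu(\mathcal C\cap\Delta_x)\ge c\,r_0^3\beta_*$. The discs are disjoint, so by (19)
$$\nu\Big(\mathcal C\cap\bigcup_x\Delta_x\Big)\ge N^{-o(1)}\,\frac NM\,r_0^3\,\frac{w_*^{3/2}}{r_*^2}=N^{s(\tau)-o(1)}. \tag{24}$$

*The spectrum of these states.* Let $\omega\in\mathcal C\cap\Delta_x$. The branch of the tree through $x$ has one centre at each level $i$. Its atoms are at a distance between $r_i/2$ and $3r_i$ from $\omega$. Their contribution to $I_q$ therefore lies between $c\,n_i(3r_i)^{-2q}$ and $CL^qn_i(r_i/2)^{-2q}$.

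Every other site belongs to the subtree of a sibling of one of these centres. For each $k\le b_i$ there are at most two siblings at distance $kh_i$. Each of their subtrees has $O(n_i)$ sites, all at least $kh_i/2$ from $\omega$. Now
$$\sum_{k=1}^{b_i}\frac{n_i}{(kh_i)^{2q}}\le(1+\ln b_i)\max_{h_i\le y\le r_{i+1}}\frac{n_i}{h_i}\,y^{1-2q}\le(1+\ln b_i)\max\Big(\frac{n_i}{r_i^{2q}},\frac{n_{i+1}}{r_{i+1}^{2q}}\Big),$$
where the last step uses the definition of $h_i$.

Hence $I_q=N^{-\tau(q)}(\ln N)^{O(1+q)}$ uniformly in $q\ge0$, so the spectrum of $p(\omega)$ is within $o(1)$ of $\tau$. Together with (24) and Lemma 1, applied conditionally on $A$, this proves Theorem 2. ∎

The construction also shows where $q=5/3$ comes from. If branching stops at a level $i$ between $i_*$ and $i_1$, the number of wells is proportional to $\sqrt{w_i}/r_i$, and each can be given a slope $w_i/r_i$. The product is $(n_ir_i^{-10/3})^{3/2}$. It is largest at the scale that dominates $I_{5/3}$.

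## Conclusion

We have measured how far the one-scale description of GRP eigenvectors in Ref. [3] survives when the on-site energies are chosen freely. For GUE hopping, $\gamma>1$ and any admissible spectrum $\tau$, Theorems 1 and 2 give
$$\lim_{\epsilon\to0}\;\lim_{N\to\infty}\frac{\ln\sup_{|a_j|\le1}\mathbb E\,\mathcal N_\epsilon(\tau)}{\ln N}=1-\tfrac12D_{1/2}-D_{5/3}+\tfrac32D_\infty,$$
where the inner limit may be read as either the upper or the lower one. The parameter $\gamma$ decides which spectra are possible, through (2), but does not enter the exponent.

The lower bound concerns the mean number of states, and uses a finely tuned density that changes with $N$. We have not shown that the number concentrates around its mean, or that one fixed density attains the bound. Unitary symmetry enters through Lemma 1, and we do not know whether real symmetric hopping gives the same exponent.

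## References

[1] N. Rosenzweig and C. E. Porter, Phys. Rev. **120**, 1698 (1960).

[2] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[3] D. Facoetti, P. Vivo and G. Biroli, EPL **115**, 47003 (2016).

[4] P. von Soosten and S. Warzel, arXiv:1709.10313.

[5] L. Benigni, arXiv:1711.07103.

[6] E. Bogomolny and M. Sieber, Phys. Rev. E **98**, 032139 (2018).

[7] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, arXiv:2611.12858.

[8] G. Cipolloni, L. Erdős and J. Henheik, arXiv:2607.02446.

[9] M. Sarkar, R. Ghosh and I. M. Khaymovich, arXiv:2305.13370.

[10] A. Kutlin and I. M. Khaymovich, arXiv:2309.06468.

[11] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[12] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVIII.3.
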